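\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Reach}{\operatorname{Reach}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Undecidability of Reachability and of Differential Stability over All Horizons for Convex Discrete Control Problems without State Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how a convex discrete optimal control problem depends on its horizon. The state equation is linear and time-invariant, the data are rational, the controls lie in a polytope, and the intermediate states are unconstrained. We prove that it is undecidable whether a given point can be steered exactly to a target point in some number of steps. This holds for one fixed system and target, with a cube as the control set. The system matrix has Jordan blocks of size at most three and a single eigenvalue, which can be any prescribed rational number in $(0,1]$. The result settles the polytope case of the reachability problem of Fijalkow, Ouaknine, Pouly, Sousa-Pinto and Worrell. It implies that, for one fixed problem of the class studied by An and Toan, no algorithm decides whether the optimal value functions of all horizons are differentiable at a given parameter. For unipotent matrices we find the exact thresholds. Reachability between polytopes is decidable for Jordan blocks of size at most two and undecidable for size three. Reachability between possibly unbounded polyhedra is decidable for size one and undecidable for size two.
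\end{abstract}

\section{Introduction}

A linear recursion driven by controls from a convex set is one of the basic models of discrete optimal control. If the horizon is fixed, minimizing a convex cost along such a recursion is a convex program, and convex analysis describes its sensitivity to perturbations.

\medskip
An and Toan \cite{AnToan} carried out this analysis for problems in Banach spaces with an initial condition and control constraints. Using results of An and Yen \cite{AnYen}, and under suitable regularity conditions, they estimated the subdifferential of the optimal value function by an adjoint system. Their estimate is exact for differentiable costs. For time-invariant data, the adjoint recursion is the same for every horizon $N$. One would therefore hope to draw conclusions for all horizons at once. Does the optimal value function have a kink at the given parameter for some $N$? Is zero a subgradient for some $N$?

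\medskip
If the cost is the distance from the final state to a target, the second question asks whether the target is reachable. Fijalkow, Ouaknine, Pouly, Sousa-Pinto and Worrell \cite{FOPSW} investigated the decidability of this problem. They proved undecidability when the control set is a finite union of affine subspaces. For convex polytopes, they showed that the problem is at least as hard as the Positivity Problem for linear recurrence sequences. They also gave a decision procedure for systems which start at the origin, have zero in the relative interior of the control polytope, and have a matrix of spectral radius less than one, some power of which has real spectrum. To our knowledge, decidability for general polytopes has remained open.

\medskip
Many undecidability results in control theory rest on a step-by-step simulation of a machine by switching or nonlinear dynamics; see \cite{BT}. In the recent result of L\"ofberg \cite{Lofberg} on the stability of linear model predictive control, the nonlinearity comes from solving a new optimization problem at each step. Our setting has no switching, no feedback, and no constraint linking the control to the current state.

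\medskip
This paper shows that the polytope case is nevertheless undecidable, and that the same is true of both questions on subgradients. The control set can be a cube. The matrix can be stable or unipotent, with Jordan blocks of size at most three. For unipotent matrices the size three is optimal: with blocks of size at most two and polytopes as initial and target sets, the set of feasible horizons is finite or cofinite and can be computed. If the initial and target sets may be unbounded polyhedra, then independent double integrators already give an undecidable problem, whereas single integrators do not.

\medskip
The proofs of undecidability let the horizon encode a candidate solution of a Diophantine system, and let a convex program decode and test it. The main observation is that a Lagrange multiplier of a discrete moment problem determines an integer square root, and that the optimality system of this problem is itself a reachability condition. Several ingredients are classical. Duality for discrete moment problems is treated in \cite{Prekopa}. Encoding a tuple in one integer, by pairing functions or by fractional parts, is a familiar device; compare \cite{AK,Davis}. For double integrators we use rational constraints which single out a cubic irrational point; related examples appear in \cite{BDH}.

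\medskip
The paper is organized as follows. Section~2 states the control problem and collects auxiliary results. Section~3 studies two kinds of convex programs having the horizon as a parameter. Section~4 contains four theorems on reachability and differential stability of the control problem. Section~5 gives applications.

\section{Problem Formulation and Auxiliary Results}

We first state the control problem and express its differential stability through reachable sets. We then recall some facts from number theory and logic, and prove two lemmas on moments.

\subsection{Control problem}

Let $A\in\Q^{n\times n}$ and $B\in\Q^{n\times m}$. Let $\Omega\subset\R^m$ be a nonempty rational polytope, and let $t\in\Q^n$. Throughout, a polytope is bounded, while a polyhedron need not be. For a horizon $N\ge1$ and a parameter $w=(w_0,\dots,w_{N-1})\in(\R^n)^N$, consider the problem of minimizing the Euclidean distance
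\begin{equation}\label{cost}
\|x_N-t\|
\end{equation}
subject to
\begin{equation}\label{state}
x_{k+1}=Ax_k+Bu_k+w_k,\quad u_k\in\Omega\quad(k=0,\dots,N-1),\qquad x_0=0.
\end{equation}
Denote its optimal value by $V_N(w)$. The costs are continuous and convex, and the parameters enter through identity operators. Hence, if $\Omega$ has nonempty interior, the problem satisfies all the assumptions of the subdifferential estimate in \cite[Section~4]{AnToan}.

We examine $V_N$ at the parameters
\[
\bar w^N(s)=(As,0,\dots,0),\qquad s\in\Q^n.
\]
Such a parameter has the same effect as starting the unperturbed system at $s$.

\subsection{Reduction to a reachability problem}

For $C,D\subset\R^n$, put
\[
\Reach_N(C)=A^NC+\sum_{j=0}^{N-1}A^jB\Omega,\qquad
H(C,D)=\{N\ge1\mid \Reach_N(C)\cap D\ne\emptyset\}.
\]
The index $j$ corresponds to the control $u_{N-1-j}$. We omit braces when $C$ or $D$ is a point. The \emph{reachability problem} asks whether the set of \emph{feasible horizons} $H(C,D)$ is nonempty. For rational polyhedra $C,D$ and a given $N$, membership of $N$ in $H(C,D)$ is a linear feasibility problem.

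\begin{proposition}\label{reduction}
One has $0\in\partial V_N(\bar w^N(s))$ if and only if $t\in\Reach_N(s)$. The function $V_N$ is nondifferentiable at $\bar w^N(s)$ if and only if $t$ is a boundary point of $\Reach_N(s)$.
\end{proposition}

\begin{proof}
Let $d$ be the distance function of the polytope $P=\Reach_N(0)$, and let $Tw=\sum_kA^{N-1-k}w_k$. Then $V_N(w)=d(t-Tw)$. The chain rule \cite[Theorem~23.9]{Rockafellar} gives
\[
\partial V_N(\bar w^N(s))=-T^*\partial d(t-A^Ns).
\]
Since $T$ is surjective, $T^*$ is injective. Outside $P$, the set $\partial d$ consists of one unit vector. At a point of $P$, it is the intersection of the normal cone with the closed unit ball. This intersection contains zero, and it is a singleton exactly at interior points. It remains to note that $\Reach_N(s)=A^Ns+P$.
\end{proof}

\subsection{Some facts from number theory and logic}

For $\mathbf n=(n_1,\dots,n_\ell)$, write $\mathbf n^2=(n_1^2,\dots,n_\ell^2)$. We use the following standard form of the negative solution of Hilbert's tenth problem.

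\begin{proposition}\label{hilbert}
There are finitely many affine functions $L_\kappa$ of $(\xi,\Xi)\in\R^\ell\times\R^\ell$, each of one of the forms
\[
\xi_i-1,\qquad \xi_i+\xi_j-\xi_k,\qquad \Xi_i-\xi_j,
\]
such that the following set is undecidable:
\[
\mathcal E=\{n_1\mid \mathbf n\in\Z_{>0}^\ell,\ L_\kappa(\mathbf n,\mathbf n^2)=0\text{ for all }\kappa\}.
\]
\end{proposition}

\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Davis}, every recursively enumerable set of positive integers is the set of first coordinates of the positive integer solutions of a polynomial equation. Choose an undecidable such set. Write the equation as $P_1=P_2$, where both polynomials are nonzero and have nonnegative integer coefficients. Build them from $1$ and the unknowns by additions and multiplications, with a new unknown for each intermediate result. Express $c=ab$ by $(a+b)^2=a^2+b^2+c+c$, and express $P_1=P_2$ by $P_1+1=z$ and $P_2+1=z$. Splitting these relations into single additions and squarings gives the required form.
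\end{proof}

The functions $L_\kappa$ and the set $\mathcal E$ are fixed from now on. Write $\{z\}$ for the fractional part of a real number $z$.

\begin{proposition}\label{kronecker}
{\rm (i) (See \cite{Besicovitch})} If $p_1,\dots,p_\ell$ are distinct primes, the numbers $\prod_i p_i^{k_i/3}$, where $k_i\in\{0,1,2\}$, are linearly independent over $\Q$.

{\rm (ii) (See \cite[Chapter~XXIII]{HW})} If $1,\theta_1,\dots,\theta_\ell$ are linearly independent over $\Q$, then every nonempty open subset of $(0,1)^\ell$ contains $(\{N\theta_1\},\dots,\{N\theta_\ell\})$ for infinitely many positive integers $N$.
\end{proposition}

We also use effective quantifier elimination over the reals \cite{BPR}. In particular, a subset of $\R$ defined by a first-order formula in polynomial inequalities with rational coefficients is a finite union of points and intervals, and this union can be computed.

\subsection{Two lemmas on moments}

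Put
\[
g(z)=\{z\}(1-\{z\}),\qquad \Phi(z)=z^2+g(z).
\]
Then $\Phi$ is the convex piecewise linear function which interpolates $z^2$ at the integers. Let $\Phi_N$ equal $\Phi$ on $[0,N]$ and $+\infty$ elsewhere.

With $\delta=\dist(z,\Z)$, we have $g(z)=\delta(1-\delta)$. This expression is concave and nondecreasing on $[0,1/2]$ and vanishes at zero. Hence $g$ is even and
\begin{equation}\label{gfacts}
\tfrac12\dist(z,\Z)\le g(z)\le\tfrac14,\qquad g(z+z')\le g(z)+g(z').
\end{equation}

\begin{lemma}\label{parabola}
One has $\Phi_N(z)\le Z$ if and only if there is $u\in[0,1]^N$ with
\[
\sum_{j=0}^{N-1}u_j=z,\qquad \sum_{j=0}^{N-1}(2j+1)u_j\le Z.
\]
\end{lemma}

\begin{proof}
The equation is solvable exactly when $z\in[0,N]$. The second sum is then minimized by filling the coordinates in increasing order of $j$. The minimum is $p^2$ at an integer $z=p$ and is affine between consecutive integers.
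\end{proof}

The second lemma is a standard fact of majorization type. For a vector $\beta\in\R^p$ and $S\subset\{1,\dots,p\}$, write $\beta(S)=\sum_{i\in S}\beta_i$. For $\tau=(\tau_0,\dots,\tau_{N-1})$ and $z\in[0,N]$, put
\[
f_\tau(z)=\max\Big\{\sum_j\tau_ju_j\ \Big|\ u\in[0,1]^N,\ \sum_ju_j=z\Big\}.
\]

\begin{lemma}\label{transport}
Suppose that $\sum_j\tau_j=0$, and that $m_1,\dots,m_p\ge0$ have sum $N$. For $\beta\in\R^p$, the following are equivalent:

{\rm (a)} There are $\pi_{ji}\ge0$ with $\sum_i\pi_{ji}=1$ for all $j$, and with $\sum_j\pi_{ji}=m_i$ and $\sum_j\tau_j\pi_{ji}=\beta_i$ for all $i$.

{\rm (b)} One has $\sum_i\beta_i=0$ and $\beta(S)\le f_\tau(m(S))$ for all $S$.
\end{lemma}

\begin{proof}
To deduce (b) from (a), take $u_j=\sum_{i\in S}\pi_{ji}$. Conversely, let $\beta$ satisfy (b) and let $c\in\R^p$. Renumber so that $c_1\ge\dots\ge c_p$, and put $S_i=\{1,\dots,i\}$. Then
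\[
\langle c,\beta\rangle=\sum_{i<p}(c_i-c_{i+1})\beta(S_i)
\le\sum_{i<p}(c_i-c_{i+1})f_\tau(m(S_i)).
\]
The right side is attained by a vector satisfying (a): fill the columns $1,\dots,p$ successively, using the rows in decreasing order of $\tau_j$. Thus $\beta$ cannot be strictly separated from the compact convex set of vectors satisfying (a), and so belongs to it.
\end{proof}

\section{Convex Programs with the Horizon as a Parameter}

The systems in this section have a fixed number of real unknowns and depend on a positive integer $N$. Each of them is convex when $N$ is fixed.

\subsection{Systems with moment cones}

For a nonnegative measure $\mu$ on $\{0,\dots,N-1\}$, let $\mu_k=\sum_jj^k\mu(j)$, so that $\mu_0$ is its mass. Let $K_N\subset\R^3$ be the cone of all triples $(\mu_0,\mu_1,\mu_2)$. A \emph{cone system} consists of finitely many homogeneous linear equations with coefficients in $\Q[N]$, together with conditions that certain triples of unknowns lie in $K_N$.

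We call a function $a:\Z_{>0}\to\Z$ \emph{realizable} if there are a cone system with two distinguished unknowns $y,y'$ and a positive integer $c$ such that:

\begin{itemize}
\item[(R1)] for every $N\ge1$, every solution satisfies $y'=a(N)y$;
\item[(R2)] for every $N\ge3$ and every value of $y\in\R$, there is a solution in which all unknowns have absolute value at most $N^c|y|$.
\end{itemize}

Let $\mathcal F$ be the smallest ring of functions $\Z_{>0}\to\Z$ which contains the integer constants and the function $N$, and has the following property: if $a\in\mathcal F$ and $0\le a(N)\le N$ for all $N$, then $\lfloor\sqrt a\rfloor\in\mathcal F$.

\begin{theorem}\label{realizable}
Every function in $\mathcal F$ is realizable.
\end{theorem}

\begin{proof}
A constant, or the function $N$, is realized by a single equation. A product is realized by using the unknown $y'$ of one system as the unknown $y$ of the other. A sum is realized by giving two systems the same $y$ and adding their unknowns $y'$. These operations preserve (R2), with a larger $c$.

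Let $a$ be realizable with $0\le a(N)\le N$. Put $\sigma=a(N)+\frac12$ and $p=\lfloor\sqrt{a(N)}\rfloor$. Consider triples $(\mu_0,\mu_1,\mu_2)$ and $(\nu_0,\nu_1,\nu_2)$ in $K_N$ which satisfy
\begin{equation}\label{root}
\mu_0=\nu_0+2\nu_1,\qquad \mu_2=\sigma\mu_0,\qquad \mu_1=\sigma\nu_0+\nu_1+\nu_2.
\end{equation}
The products $a(N)\mu_0$ and $a(N)\nu_0$ are supplied by two copies of the system for $a$. Thus \eqref{root} is expressed by a cone system.

Let $\mu,\nu$ be measures having these moments. By \eqref{root},
\begin{align*}
\sum_{i,j}\mu(i)\nu(j)(i-j)(i-j-1)
&=\mu_2\nu_0-\mu_1(\nu_0+2\nu_1)+\mu_0(\nu_1+\nu_2)\\
&=\mu_0(\sigma\nu_0-\mu_1+\nu_1+\nu_2)=0.
\end{align*}
Each term on the left is nonnegative, because $i-j$ is an integer. Suppose that $\nu(j)>0$. Then $\mu_0>0$, and $\mu$ is supported on $\{j,j+1\}$. The second equation in \eqref{root} gives $j^2\le\sigma\le(j+1)^2$, so $j=p$. Consequently, every solution satisfies
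\begin{equation}\label{ray}
\nu_1=p\,\nu_0.
\end{equation}

Conversely, let $N\ge3$ and $v\ge0$. Then $p+1\le N-1$. With $\delta_j$ denoting the unit mass at $j$, put
\[
\nu=v\delta_p,\qquad
\mu=v\big((p+1)^2-\sigma\big)\delta_p+v(\sigma-p^2)\delta_{p+1}.
\]
These measures are nonnegative, and
\[
\mu_0=v(2p+1),\qquad \mu_1=v(\sigma+p+p^2),\qquad \mu_2=v\sigma(2p+1).
\]
Hence \eqref{root} holds with $\nu_0=v$. All the moments are bounded by $v$ times a fixed power of $N$. By (R2) for $a$, the auxiliary unknowns can be chosen with a bound of the same kind.

Take two copies of \eqref{root}, marked by $+$ and $-$, and add the equations $y=\nu_0^+-\nu_0^-$ and $y'=\nu_1^+-\nu_1^-$. By \eqref{ray}, the resulting system satisfies (R1) for $\lfloor\sqrt a\rfloor$. The choice $v^\pm=\max\{\pm y,0\}$ gives (R2).
\end{proof}

\begin{remark}
Equations \eqref{root} come from a differential stability problem. Maximize the mean of a probability measure on $\{0,\dots,N-1\}$ whose second moment is $\sigma$. For $p^2<\sigma<(p+1)^2$ and $p\le N-2$, the derivative of the optimal value with respect to $\sigma$ is $1/(2p+1)$. In \eqref{root}, $\mu$ is a primal solution and $\nu$ encodes a dual solution, up to a common factor. The last equation says that the duality gap is zero, and $\nu_0/\mu_0$ is the derivative.
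\end{remark}

\begin{lemma}\label{coding}
For every $\ell\ge1$ there is $\mathbf n(\cdot)\in\mathcal F^\ell$, with positive components, which takes every value in $\Z_{>0}^\ell$ at some $N\ge3$. Moreover, there is $a^*\in\mathcal F$ whose set of positive values is $\mathcal E$, each of these values being taken at some $N\ge3$.
\end{lemma}

\begin{proof}
Put $a_0=N$, $a_i=\lfloor\sqrt{a_{i-1}}\rfloor$ and $n_i=1+a_{i-1}-a_i^2$ for $i=1,\dots,\ell$. To obtain a prescribed tuple, start from $a_\ell=3+\max_i n_i$ and define $a_{i-1}=a_i^2+n_i-1$ backwards. Then $0\le n_i-1\le2a_i$ for every $i$, so $N=a_0$ has the required property. For the second assertion, use Putnam's device (see \cite{Davis}) and put
\[
a^*=n_1\Big(1-\sum_\kappa L_\kappa(\mathbf n,\mathbf n^2)^2\Big).
\]
This number is positive exactly when all the $L_\kappa$ vanish, and it then equals $n_1$.
\end{proof}

\subsection{Systems with discrete parabolas}

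Second moments, and hence the cones $K_N$, will be produced by triple integrators. For double integrators we use the constraints of Lemma~\ref{parabola} instead.

A \emph{parabolic system} is a finite system of inequalities
\[
\Phi_N(l_1(y))+\dots+\Phi_N(l_k(y))\le l_0(y),\qquad k\ge0,
\]
where the $l_i$ are affine functions with coefficients in $\Q[N,1/N]$. The case $k=0$ covers linear inequalities and equations. Our aim is to force a pair $(r,R)$ to lie very close to the curve $R=r^2$, while $r$ ranges densely over an interval as $N$ varies. The first step reduces the discretization error of $\Phi$.

\begin{lemma}\label{refined}
Consider the constraints
\begin{equation}\label{fine}
0\le r\le\tfrac12,\qquad \Phi_N(Nr)\le N^2R,\qquad
\Phi_N(z-r)+\Phi_N(z+r)\le 2(Z+r-R).
\end{equation}
They imply $0\le R-r^2\le Z-z^2$. If $1\le z\le N-1$, they are satisfied by
\[
r=\dist(z,\Z),\qquad R=r^2+N^{-2},\qquad Z=z^2+N^{-2}.
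\]
\end{lemma}

\begin{proof}
The second constraint gives $R\ge r^2$. For $0\le r\le\frac12$ we have $g(2r)=2r-4r^2$. Therefore, when $z\pm r\in[0,N]$, the third constraint is equivalent to
\[
Z-z^2\ge R-r^2+\tfrac12\big[g(z-r)+g(z+r)-g(2r)\big].
\]
The bracket is nonnegative by \eqref{gfacts}, which proves the first assertion. If $r=\dist(z,\Z)$, one of the numbers $z\pm r$ is an integer and the bracket vanishes. Together with $\Phi(Nr)\le N^2r^2+\frac14$, this proves the second assertion.
\end{proof}

\begin{lemma}\label{pin}
Let $\alpha\in(\frac12,1)$ and $\alpha^3\in\Q$. There is a parabolic system with distinguished unknowns $r,R$ such that:

{\rm (a)} every solution satisfies $0\le r\le\frac12$ and $0\le R-r^2\le3N^{-2}$;

{\rm (b)} for all large $N$, there is a solution with $r=\dist(\alpha^2N,\Z)$ and $R=r^2+N^{-2}$.
\end{lemma}

\begin{proof}
Impose \eqref{fine} on three quadruples $(z_i,Z_i,r_i,R_i)$, together with
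\begin{equation}\label{cubic}
\begin{aligned}
z_3&=z_1-z_2, & Z_1&=Nz_2+N^{-2},\\
Z_2&=\alpha^3Nz_1+N^{-2},\qquad & Z_1+Z_2-Z_3&=2\alpha^3N^2+N^{-2}.
\end{aligned}
\end{equation}
Put $(r,R)=(r_2,R_2)$. The values $z_1=\alpha N$, $z_2=\alpha^2N$, $z_3=(\alpha-\alpha^2)N$ and $Z_i=z_i^2+N^{-2}$ satisfy \eqref{cubic}. For large $N$, all three $z_i$ lie in $[1,N-1]$. Thus (b) follows from Lemma~\ref{refined}.

Take any solution and put $\Delta_i=Z_i-z_i^2\ge0$. By \eqref{cubic},
\begin{gather*}
z_1^2-Nz_2=N^{-2}-\Delta_1,\qquad z_2^2-\alpha^3Nz_1=N^{-2}-\Delta_2,\\
2(z_1z_2-\alpha^3N^2)=N^{-2}-\Delta_1-\Delta_2+\Delta_3.
\end{gather*}
With $X=z_1-\alpha N$ and $Y=z_2-\alpha^2N$, expansion gives
\[
\alpha^2(z_1^2-Nz_2)+(z_2^2-\alpha^3Nz_1)-\alpha(z_1z_2-\alpha^3N^2)
=\alpha^2X^2-\alpha XY+Y^2\ge0.
\]
Hence
\[
\Big(\alpha^2-\frac\alpha2\Big)\Delta_1+\Big(1-\frac\alpha2\Big)\Delta_2+\frac\alpha2\Delta_3
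\le\Big(1+\alpha^2-\frac\alpha2\Big)N^{-2}\le\frac32N^{-2}.
\]
The three coefficients on the left are positive, and the second exceeds $\frac12$. So $\Delta_2\le3N^{-2}$, and Lemma~\ref{refined} gives (a).
\end{proof}

\begin{theorem}\label{parabolic}
For each positive integer $e$ one can construct a parabolic system which is solvable for some $N$ if and only if $e\in\mathcal E$. The number $e$ occurs only in the constant terms of two linear inequalities.
\end{theorem}

\begin{proof}
Choose distinct primes $p_1,\dots,p_\ell$ and, for each $i$, a rational multiple $\alpha_i\in(\frac12,1)$ of $p_i^{1/3}$. Take the system of Lemma~\ref{pin} for each $\alpha_i$, and denote its distinguished unknowns by $r_i,R_i$. Add unknowns $W,\xi_i,\Xi_i$ and the following constraints, for all $i$, all $\kappa$, and both signs:
\begin{gather}
N\ge10^{32},\qquad 1\le\xi_i\le\Xi_i,\qquad \Phi_N(\Xi_i)\le W,\qquad \Phi_N(W)\le N,\label{size}\\
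\Phi_N(Nr_i\pm\xi_i)\le N^2R_i\pm\frac N2+W,\qquad
\Phi_N(Nr_i\pm\Xi_i)\le N^2R_i\pm\frac{N\xi_i}2+W,\label{mult}\\
\Phi_N(\xi_i)\le\Xi_i+\frac{r_i}{100},\label{integer}\\
|L_\kappa(\xi,\Xi)|\le\tfrac12,\qquad |\xi_1-e|\le\tfrac12.\label{test}
\end{gather}

Suppose that the system has a solution. By \eqref{size} and \eqref{integer},
\[
0\le W\le N^{1/2},\qquad \Xi_i\le N^{1/4},\qquad \xi_i\le2N^{1/8}.
\]
In \eqref{mult}, use $\Phi_N(z)\ge z^2$ and $N^2R_i\le N^2r_i^2+3$. This gives
\[
\Big|r_i\xi_i-\frac14\Big|\le\eta,\qquad \Big|r_i\Xi_i-\frac{\xi_i}4\Big|\le\eta,
\qquad\text{where }\eta=\frac{3+W}{2N}\le2N^{-1/2}.
\]
In particular, $r_i\xi_i\le\frac12$. Furthermore,
\[
|\Xi_i-\xi_i^2|=4\Big|\Xi_i\Big(\frac14-r_i\xi_i\Big)+\xi_i\Big(r_i\Xi_i-\frac{\xi_i}4\Big)\Big|
\le8\eta\,\Xi_i\le16N^{-1/4}.
\]
It now follows from \eqref{integer} that $g(\xi_i)\le16N^{-1/4}+r_i/100$. Let $n_i\ge1$ be an integer nearest to $\xi_i$. Since $1\le\xi_i+n_i\le3\xi_i$, \eqref{gfacts} yields
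\[
|\xi_i-n_i|\le|\xi_i^2-n_i^2|\le6\xi_ig(\xi_i)\le192N^{-1/8}+\frac3{100}<\frac1{20}.
\]
Thus both $|\xi_i-n_i|$ and $|\Xi_i-n_i^2|$ are less than $\frac1{10}$. By \eqref{test}, the integers $L_\kappa(\mathbf n,\mathbf n^2)$ and $n_1-e$ have absolute value at most $\frac12+\frac3{10}$. They therefore vanish, and $e\in\mathcal E$.

Conversely, suppose that $\mathbf n\in\Z_{>0}^\ell$ satisfies $n_1=e$ and $L_\kappa(\mathbf n,\mathbf n^2)=0$ for all $\kappa$. Put $W=(1+\max_in_i)^4$. By continuity, we can choose $\varepsilon>0$ so small that, whenever
\begin{equation}\label{window}
\frac1{4n_i}-\varepsilon<r_i<\frac1{4n_i}\qquad(i=1,\dots,\ell),
\end{equation}
the numbers $\xi_i=1/(4r_i)$ and $\Xi_i=\xi_i^2$ satisfy $n_i<\xi_i<n_i+1$, the inequalities $g(\xi_i)\le r_i/100$, and \eqref{test}. By Proposition~\ref{kronecker}, there are arbitrarily large $N$ for which the numbers $r_i=\{\alpha_i^2N\}$ satisfy \eqref{window}. These numbers then equal $\dist(\alpha_i^2N,\Z)$.

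For such an $N$, sufficiently large, Lemma~\ref{pin}(b) supplies solutions with $R_i=r_i^2+N^{-2}$. Moreover, \eqref{size} and \eqref{integer} hold, and all the arguments of $\Phi_N$ in \eqref{mult} lie in $[0,N]$. For $y\in\{\xi_i,\Xi_i\}$ we have $y^2\le W$, whence
\[
\Phi(Nr_i\pm y)\le N^2r_i^2\pm2Nr_iy+y^2+\tfrac14\le N^2R_i\pm2Nr_iy+W.
\]
Since $r_i\xi_i=1/4$ and $r_i\Xi_i=\xi_i/4$, this is \eqref{mult}.
\end{proof}

\section{Reachability and Differential Stability of the Control Problem}

We now convert the systems of Section~3 into control systems. Put
\[
J_2=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad
J_3=\begin{pmatrix}1&1&0\\0&1&1\\0&0&1\end{pmatrix}.
\]
Writing column vectors as tuples, we have $J_2^j(0,1)=(j,1)$ and $J_3^j(0,0,1)=(j(j-1)/2,\,j,\,1)$.

\begin{theorem}\label{points}
Let $a\in\mathcal F$ and $\lambda\in(0,1]\cap\Q$. There are rational matrices $A,B$, a rational point $t$, and a computable sequence of rational points $s_0,s_1,\dots$ with the following properties, where $\Omega=[0,1]^m$:

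{\rm (i)} $(A-\lambda I)^3=0$, and $B$ is surjective.

{\rm (ii)} For every integer $e\ge0$,
\[
\{N\ge3\mid a(N)=e\}\subset H(s_e,t)\subset\{N\ge1\mid a(N)=e\}.
\]

{\rm (iii)} The point $t$ is never an interior point of $\Reach_N(s_e)$.

\noindent In particular, for a fixed system satisfying {\rm (i)} and a fixed target $t$, it is undecidable whether $t$ is reachable from a given rational point.
\end{theorem}

\begin{proof}
\emph{Step 1: normalization.} Take a cone system realizing $a$, as provided by Theorem~\ref{realizable}. Introduce new unknowns for the products of the old ones with the powers of $N$ that occur. The system then consists of homogeneous linear equations with rational coefficients, product relations $y_j=Ny_i$, and cone conditions. Property (R2) persists after enlarging $c$.

By further product relations, introduce the unknowns $Ny,\dots,N^cy$ and $Ny',\dots,N^cy'$. Put $\theta=N^cy$ and $\theta'=N^cy'$, and let $\mathbf y\in\R^q$ be the vector of all unknowns. Every solution satisfies $\theta'=a(N)\theta$. Hence a solution with
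\begin{equation}\label{theta}
\theta=\frac1{1+e},\qquad \theta'=\frac e{1+e}
\end{equation}
can exist only if $a(N)=e$. If $N\ge3$ and $a(N)=e$, then (R2), applied to $y=N^{-c}/(1+e)$, gives such a solution in $[-1,1]^q$.

\smallskip
\emph{Step 2: reachability between polytopes.} Form a system $x_{k+1}=A_0x_k+B_0u_k$ from the following independent blocks.

For each cone condition, take a block in $\R^3$ with matrix $\lambda J_3$, input vector $(0,0,1)$, a scalar control in $[0,1]$, and initial state zero. Its final state is
\[
\lambda^N\big((\mu_2-\mu_1)/2,\ \mu_1,\ \mu_0\big),\qquad\text{where }\mu(j)=\lambda^{j-N}u_{N-1-j}.
\]
Since $\lambda\le1$, every nonnegative measure on $\{0,\dots,N-1\}$ of mass at most one arises in this way.

For each product relation, take an uncontrolled block with matrix $\lambda J_2$ and initial state $(0,v)$, where $v\in[-1,1]$ is free. Its final state is $\lambda^N(Nv,v)$.

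Finally, take two uncontrolled scalar blocks with matrix $\lambda$, whose initial states are the two numbers in \eqref{theta}. The initial set of the whole system is then $c_e+C_0$, where $c_e$ is a rational point and $C_0$ is a rational polytope independent of $e$.

Let $\Lambda\mathbf y$ be the state which lists $((\mu_2-\mu_1)/2,\mu_1,\mu_0)$ for each cone condition, $(y_j,y_i)$ for each product relation $y_j=Ny_i$, and $\theta,\theta'$. The map $\Lambda$ is linear. Let $D$ be the image under $\Lambda$ of the set of all $\mathbf y\in[-1,1]^q$ satisfying the homogeneous linear equations. This is a nonempty rational polytope, independent of $N$ and $e$.

If a final state equals $\Lambda\mathbf y$ for such a vector $\mathbf y$, then $\lambda^{-N}\mathbf y$ solves the system of Step~1 and satisfies \eqref{theta}. Conversely, a solution $\mathbf y\in[-1,1]^q$ satisfying \eqref{theta} gives the reachable state $\Lambda(\lambda^N\mathbf y)\in D$. Thus both inclusions in (ii) hold for the set $H(c_e+C_0,D)$.

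\smallskip
\emph{Step 3: reachability between points.} Let $d^i$ be the vertices of $D$, and $c^i$ those of $C_0$. Add controls $v_{k,i},v'_{k,i}\in[0,1]$ and states $\zeta,\zeta'\in\R^2$, governed by
\begin{align*}
x_{k+1}&=A_0x_k+B_0u_k+\sum_iv'_{k,i}A_0c^i-\sum_iv_{k,i}d^i,\\
\zeta_{k+1}&=\lambda J_2\zeta_k+(0,\sigma_k),\qquad \sigma_k=\sum_iv_{k,i},\\
\zeta'_{k+1}&=\lambda J_2\zeta'_k+(0,\sigma'_k),\qquad \sigma'_k=\sum_iv'_{k,i}.
\end{align*}
Prescribe the endpoints
\[
(x_0,\zeta_0,\zeta'_0)=\big(c_e,\ 0,\ -(\lambda J_2)^{-1}(0,1)\big),\qquad
(x_N,\zeta_N,\zeta'_N)=\big(0,\ (0,1),\ 0\big).
\]
The conditions on $\zeta_N$ and $\zeta'_N$ are respectively equivalent to
\[
\sum_{j=0}^{N-1}\lambda^j\sigma_{N-1-j}\,(j,1)=(0,1),\qquad
\sum_{k=0}^{N-1}\lambda^{-k}\sigma'_k\,(-k,1)=(0,1).
\]
By nonnegativity, they hold exactly when $\sigma_{N-1}=\sigma'_0=1$ and all other $\sigma_k,\sigma'_k$ vanish. So $v'$ has the effect of adding an arbitrary point of $C_0$ to the initial state, and $v$ subtracts an arbitrary point of $D$ from the final state. The set of feasible horizons is therefore $H(c_e+C_0,D)$.

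Let $n'$ be the current state dimension. Add controls $v''_{k,0},\dots,v''_{k,n'}\in[0,1]$ and one more state, with
\[
\omega_{k+1}=\lambda\omega_k+\sum_{i=0}^{n'}v''_{k,i},\qquad \omega_0=\omega_N=0.
\]
For $i\ge1$, also add $v''_{k,i}$ to the equation of the $i$th old state coordinate. The endpoint conditions force $v''=0$, so the feasible horizons are unchanged. The input matrix is now surjective. Every admissible control gives $\omega_N\ge0$, which proves (iii). The state matrix is block diagonal with blocks $\lambda J_3$, $\lambda J_2$ and $\lambda$, which completes the proof of (i).

For the last assertion, take $a=a^*$ from Lemma~\ref{coding}. For $e\ge1$, property (ii) shows that $H(s_e,t)\ne\emptyset$ if and only if $e\in\mathcal E$.
\end{proof}

\begin{remark}
If $\lambda<1$, translate the state by the equilibrium $(I-A)^{-1}B(\frac12,\dots,\frac12)$ and rescale the controls. The control set becomes $[-1,1]^m$, and its image under the new input matrix is a neighborhood of zero. The matrix $A$ is stable and has real spectrum. Thus the decidable class of \cite{FOPSW} becomes undecidable when the initial point is allowed to differ from the origin.
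\end{remark}

With unbounded initial and target sets, double integrators suffice.

\begin{theorem}\label{double}
There are an integer $d$ and a rational linear subspace $C\subset\R^{2d}$ such that, for the system
\[
q_{k+1}=q_k+v_k,\qquad v_{k+1}=v_k+u_k,\qquad u_k\in[0,1]^d,
\]
it is undecidable whether $H(C,D)\ne\emptyset$ for a given rational polyhedron $D$.
\end{theorem}

\begin{proof}
Take the system of Theorem~\ref{parabolic}. Introduce an unknown for each argument of $\Phi_N$, and another which bounds the corresponding value from above. Clear the denominators, and represent the constant $1$ by an unknown fixed by an equation. After introducing unknowns for products with powers of $N$, we obtain an equivalent system with three kinds of constraints: rational linear constraints independent of $N$, relations $\Phi_N(z)\le Z$, and relations $y'=Ny$. Only the first kind depends on $e$.

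For each relation $\Phi_N(z)\le Z$, take one double integrator starting at $(0,0)$. Its final state satisfies
\[
v_N=\sum_ju_{N-1-j},\qquad 2q_N+v_N=\sum_j(2j+1)u_{N-1-j}.
\]
By Lemma~\ref{parabola}, the terminal conditions $v_N=z$ and $2q_N+v_N\le Z$ can be met exactly when $\Phi_N(z)\le Z$.

For each relation $y'=Ny$, take two double integrators $(q,v)$ and $(\tilde q,\tilde v)$, with the initial conditions $q_0=\tilde q_0=0$ and $v_0+\tilde v_0=0$. The terminal condition $v_N+\tilde v_N=0$ forces both controls to vanish. The further conditions $v_N=y$ and $q_N=y'$ can then be met exactly when $y'=Ny$.

The initial conditions define a subspace $C$, and neither $C$ nor $d$ depends on $e$. Let $D_e$ be the set of final states for which some values of the unknowns satisfy all the terminal conditions and all the constraints of the first kind. It is a projection of a rational polyhedron, so it is a rational polyhedron computable from $e$. By construction, $N\in H(C,D_e)$ if and only if the parabolic system is solvable at $N$. Theorem~\ref{parabolic} finishes the proof.
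\end{proof}

The next theorem shows that, for unipotent matrices, the block sizes in Theorems~\ref{points} and~\ref{double} cannot be lowered.

\begin{theorem}\label{decidable}
Let $A,B$ be rational and let $\Omega$ be a rational polytope. Suppose that one of the following conditions holds:

{\rm (i)} $(A-I)^2=0$, and $C,D$ are rational polytopes;

{\rm (ii)} $A=I$, and $C,D$ are rational polyhedra.

\noindent Then one can compute an integer $N_0$ and a semialgebraic set $\mathcal S\subset\R\times\R^n$ such that
\[
\Reach_N(C)\cap D=\{x\mid (N,x)\in\mathcal S\}\qquad\text{for all integers }N\ge N_0.
\]
Consequently, $H(C,D)$ is finite or cofinite, and one can compute which case occurs and list the finite set or the finite complement.
\end{theorem}

\begin{proof}
In case (ii), convexity gives $\Reach_N(C)=C+N\,B\Omega$, and we can take $N_0=1$.

In case (i), we show that it suffices to use controls which are constant except during a bounded number of initial and final steps. Put $G=A-I$, so that $A^j=I+jG$. Let $b_1,\dots,b_p$ be the images under $B$ of the vertices of $\Omega$. Consider a trajectory from $x_0\in C$ to $x_N\in D$, and write $Bu_{N-1-j}=\sum_i\pi_{ji}b_i$ with convex weights $\pi_{ji}$. Put
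\[
\tau_j=\frac{j-(N-1)/2}N,\qquad m_i=\sum_j\pi_{ji},\qquad
\beta_i=\sum_j\tau_j\pi_{ji},\qquad \Gamma\beta=\sum_i\beta_iGb_i.
\]
Then
\begin{equation}\label{endpoint}
x_N=(I+NG)x_0+\Big(I+\frac{N-1}2G\Big)\sum_im_ib_i+N\,\Gamma\beta.
\end{equation}
Multiplication by $G$ gives $G\sum_im_ib_i=G(x_N-x_0)$. Therefore
\[
\Gamma\beta=\frac{x_N-x_0}N-Gx_0-\sum_i\frac{m_i}Nb_i-\frac{N-1}{2N}G(x_N-x_0).
\]
As $C$ and $D$ are bounded, $\|\Gamma\beta\|_1\le c_1$ for a computable constant $c_1$ independent of $N$ and of the trajectory.

Next we replace $\beta$ by a bounded vector. Consider the linear functionals $\gamma\mapsto\gamma(S)$, for $S\subset\{1,\dots,p\}$, and the coordinates of $\Gamma\gamma$. Prescribing a weak sign for each of them divides the hyperplane $\sum_i\gamma_i=0$ into finitely many rational polyhedral cones. Compute a finite set of generators for each cone. Let $c_2$ be the largest ratio $\|\gamma\|_1/\|\Gamma\gamma\|_1$ over the generators with $\Gamma\gamma\ne0$, or zero if there are none.

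Write $\beta$ as a nonnegative combination of the generators of one cone. Delete the terms belonging to $\ker\Gamma$, and call the result $\beta'$. There is no cancellation in any of the chosen functionals. Hence $\Gamma\beta'=\Gamma\beta$, $\|\beta'\|_1\le c_1c_2$, and each $\beta'(S)$ lies between $0$ and $\beta(S)$. Since $f_\tau\ge0$, Lemma~\ref{transport} gives
\begin{equation}\label{cut}
\beta'(S)\le\min\{f_\tau(m(S)),\ c_1c_2\}\qquad\text{for all }S.
\end{equation}

Choose a positive integer $M\ge4c_1c_2$, and let $N\ge N_0:=4M$. Define $\tilde\tau_j=0$ for $M\le j<N-M$ and $\tilde\tau_j=\tau_j$ otherwise. By symmetry, the deleted entries have sum zero. The function $f_{\tilde\tau}$ agrees with $f_\tau$ on $[0,M]$ and on $[N-M,N]$, and it equals $f_\tau(M)$ between these intervals. Each of the $M$ largest $\tau_j$ is at least $1/4$, so $f_\tau(M)\ge c_1c_2$. By \eqref{cut}, $\beta'(S)\le f_{\tilde\tau}(m(S))$ for all $S$.

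Lemma~\ref{transport} now provides convex weights $\pi'_{ji}$ with $\sum_j\pi'_{ji}=m_i$ and $\sum_j\tilde\tau_j\pi'_{ji}=\beta'_i$. Replace each row with $M\le j<N-M$ by the average of these rows. The column sums are unchanged, and the new weights satisfy $\sum_j\tau_j\pi'_{ji}=\beta'_i$. By \eqref{endpoint}, the corresponding control steers $x_0$ to the same point $x_N$.

Thus, for $N\ge N_0$, a point $x\in D$ lies in $\Reach_N(C)$ if and only if
\begin{align*}
x={}&(I+NG)x_0+(N-2M)\Big(I+\frac{N-1}2G\Big)Bv\\
&+\sum_{j=0}^{M-1}\Big[(I+jG)Bv_j+\big(I+(N-1-j)G\big)Bv'_j\Big]
\end{align*}
for some $x_0\in C$ and $v,v_j,v'_j\in\Omega$. With $N$ regarded as a real variable, this is a fixed first-order formula, and it defines $\mathcal S$.

In both cases, quantifier elimination computes the projection of $\mathcal S$ on the $N$-axis as a finite union of points and intervals. The horizons $N<N_0$ are tested by linear programming.
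\end{proof}

We can now answer the two questions of the introduction for problem \eqref{cost}--\eqref{state}.

\begin{theorem}\label{stability}
{\rm (i)} Let $a\in\mathcal F$ and $\lambda\in(0,1]\cap\Q$, and take the data of Theorem~\ref{points}. For $N\ge3$ and $e\ge0$, the following statements are equivalent:
\[
a(N)=e;\qquad 0\in\partial V_N(\bar w^N(s_e));\qquad V_N\text{ is nondifferentiable at }\bar w^N(s_e).
\]
For $a=a^*$, no algorithm decides from $s\in\Q^n$ whether $V_N$ is differentiable at $\bar w^N(s)$ for every $N$. Nor does any algorithm decide whether $0\in\partial V_N(\bar w^N(s))$ for some $N$.

{\rm (ii)} If $(A-I)^2=0$, then, for arbitrary rational $B,\Omega,s,t$ as in Subsection~2.1, each of the sets
\[
\{N\mid 0\in\partial V_N(\bar w^N(s))\},\qquad
\{N\mid V_N\text{ is nondifferentiable at }\bar w^N(s)\}
\]
is finite or cofinite, and can be computed in the sense of Theorem~\ref{decidable}.
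\end{theorem}

\begin{proof}
(i) By Proposition~\ref{reduction} and Theorem~\ref{points}(iii), each of the two properties of $V_N$ is equivalent to $N\in H(s_e,t)$, for every $N\ge1$. The assertions follow from Theorem~\ref{points}(ii) and Lemma~\ref{coding}.

(ii) Apply Theorem~\ref{decidable} with $C=\{s\}$ and $D=t+[-1,1]^n$. Since $D$ is a neighborhood of $t$, the set $\Reach_N(s)\cap D$ determines whether $t$ belongs to $\Reach_N(s)$ and whether it lies on its boundary. For $N\ge N_0$, both properties are expressed by first-order formulas in $N$. For each smaller $N$, they are decidable properties of a rational polytope. Quantifier elimination and Proposition~\ref{reduction} give the result.
\end{proof}

\section{Applications}

We first record that the number of steps needed to reach a target admits no effective bound.

\begin{proposition}
For the fixed system of Theorem~\ref{points} with $a=a^*$, there is no computable function $\psi$ on the positive integers such that $\min H(s_e,t)\le\psi(e)$ whenever $e\ge1$ and $H(s_e,t)\ne\emptyset$. The same holds for the first horizon at which $V_N$ is nondifferentiable at $\bar w^N(s_e)$.
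\end{proposition}

\begin{proof}
Given such a function, one could decide whether $e\in\mathcal E$ by solving one linear feasibility problem for each $N\le\psi(e)$. By the proof of Theorem~\ref{stability}, the first horizon of nondifferentiability is $\min H(s_e,t)$.
\end{proof}

The next example shows a simple pattern of horizons which cannot occur without controls.

\begin{example}
Take $a(N)=N-\lfloor\sqrt N\rfloor^2$, $e=0$ and $\lambda=1/2$ in Theorem~\ref{stability}(i). We obtain a stable system with a cube as the control set such that, for $N\ge3$, the function $V_N$ has a kink at $\bar w^N(s_0)$ exactly when $N$ is a perfect square. By contrast, if $\Omega$ is a single point, the Skolem--Mahler--Lech theorem shows that $H(s,t)$ is the union of a finite set and finitely many arithmetic progressions.
\end{example}

Any Diophantine equation can be treated in the same way.

\begin{example}
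Let $P\in\Z[X_1,\dots,X_\ell]$, and take $a(N)=P(\mathbf n(N))$ and $e=0$, with $\mathbf n(\cdot)$ from Lemma~\ref{coding}. The proofs of Theorems~\ref{realizable} and~\ref{points} construct the data of problem \eqref{cost}--\eqref{state} from $P$. For these data, $\partial V_N(\bar w^N(s_0))$ is a singleton for every $N\ge1$ if and only if $P$ has no zero in positive integers.
\end{example}

Our undecidability results concern exact reachability, and we have not tried to minimize the state dimension. They use nontrivial Jordan blocks, so they do not settle the case of diagonalizable matrices.

\end{document}
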